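# How many spins does overlap concentration decouple?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wee and Tatikonda showed that thin-shell and overlap concentration in a cavity system make any fixed number $k$ of spins asymptotically independent. We determine how far $k$ can grow, for $\pm1$ spins in a constant field. Under their hypotheses, independence holds for $k\le(1-\epsilon)\Gamma^{-1}\log N$, with an explicit constant $\Gamma$. For $k\sim(1+\epsilon)\Gamma^{-1}\log N$, we construct an exchangeable disordered system that satisfies the same hypotheses and whose $k$-marginal is asymptotically singular to every product measure.

Mixed even $p$-spin models in a nonzero field escape this barrier. With no assumption on the temperature, $k=o(\sqrt N)$ spins decouple as soon as the cavity overlap has mean absolute deviation $o(1/k)$. Conversely, in any exchangeable system, independence of $k=o(\sqrt N)$ spins forces a centered four-replica overlap to be $o(1/k)$ in probability. With estimates of Du and Huang, we deduce that $k$ spins of the critical zero-field Sherrington–Kirkpatrick model decouple if and only if $k=o(N^{1/3})$.

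## 1 Introduction

A Gibbs measure on $N$ spins is locally independent when its marginal on a few sites is close to a product measure. For mean-field spin glasses, this property underlies the cavity method and is regarded as a signature of replica symmetry.

Wee and Tatikonda [WT] derived it from two geometric properties of the cavity system, thin-shell and overlap concentration. Their theorem uses little else about the model, so it covers the Sherrington–Kirkpatrick (SK) and Gardner models together. The number of sites is fixed throughout their work.

We find the exact number of sites that such a model-free theorem can reach. We then identify a property of Gaussian Hamiltonians that allows many more, and prove an obstruction valid for all exchangeable systems.

### 1.1 Main results

Let $G_N$ be a random probability measure on $\Sigma_N=\{\pm1\}^N$, with marginal $G_N^{(k)}$ on the first $k=k(N)$ sites. We call it *exchangeable* if its law is invariant under permutations of the sites. Put
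$$d_k(G_N)=\inf\big\{\|G_N^{(k)}-Q\|_{\rm TV}:\ Q\text{ a product measure on }\Sigma_k\big\}.\tag{1.1}$$
We say that $k$ spins *decouple* if $\mathbf E\,d_k(G_N)\to0$. Our results are the following.

- **Theorem 2.3** gives the sharp range of [WT, Theorem 2.1(1)] for $\pm1$ spins in a constant field. Its product approximation remains valid below $\Gamma^{-1}\log N$ sites. Above this size, an exchangeable example satisfying its hypotheses has $d_k\to1$.

- **Theorem 3.1** is a lower bound for every exchangeable $G_N$. In terms of the overlaps $R_{ab}$ of four replicas,
$$\mathbf E\big\langle 1\wedge k|R_{13}-R_{14}-R_{23}+R_{24}|\big\rangle\le K\big(\sqrt{\mathbf E\,d_k}+k/\sqrt N\big).$$

- **Theorem 4.4** treats finite mixtures of even $p$-spin interactions in a nonzero field. If $k=o(\sqrt N)$ and the overlap of the system with $k$ sites removed has mean absolute deviation $o(1/k)$, then $k$ spins decouple. For these models the variance hypothesis of [WT] thus gives $o(\sqrt N)$ sites, and slower concentration still gives a corresponding range.

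- **Corollary 5.2** shows that in the SK model at $\beta=1$, $h=0$, $k$ spins decouple exactly when $k=o(N^{1/3})$.

Theorems 3.1 and 4.4 identify the same scale $1/k$, but they do not form an equivalence. The first concludes convergence in probability for the full system, while the second assumes convergence in mean for the cavity system.

### 1.2 Outline of the logarithmic threshold: Theorem 2.3

This subsection is heuristic. Suppose that the field is zero and that the cavity system consists of $N$ equally likely orthogonal states $w_\alpha$ of squared length $\Xi$. Its mean square overlap is $\Xi^2/N$, as [WT] require. Attach $k$ spins through standard Gaussian vectors $A_j$. A configuration $x\in\Sigma_k$ then has weight
$$\frac1N\sum_{\alpha\le N}\exp\Big(\sum_{j\le k}x_jA_j\cdot w_\alpha\Big).$$
This is a random energy model with $N$ levels of variance $k\Xi$. It stops being self-averaging at $k=2\log N/\Xi$.

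There is a second obstruction. The hypotheses allow a set of arbitrary states of total mass $1/N$, and logarithmically many added spins can make that set dominant. The constant $\Gamma$ records which of the two obstructions appears first.

The system just described is not exchangeable. Once the spins are attached, the weight of a state is a function of its first $k$ fields. We remove this dependence by spreading the logarithms of the weights, as a Poisson process, over a window much longer than $\sqrt k$. Attaching the spins then translates the window, up to a negligible boundary effect.

### 1.3 Related work

**Local independence.** For fixed $k$ in the SK model, see Talagrand [T1, Theorem 1.4.15] and the contiguity approach of Mordecki, Rahman and Sáenz [MRS]. The closest work on growing $k$ is by Arnese and Lacker [AL]. Under a variance inequality for additive functions, they find the sharp threshold $2\log N/\log\log N$ for measures on $\mathbb R^N$ in the bounded-Lipschitz distance, and they apply it to the high-temperature SK model. For log-concave measures with two-sided Hessian bounds they reach $o(\sqrt N)$.

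The threshold $2\log N/\log\log N$ also governs Gaussian approximation of random projections [M]. Our proofs do not pass through such an approximation. For growing blocks in Curie–Weiss and Hopfield models, see [BZ, GLS, L].

**Overlap estimates.** The $O(1/N)$ variance bound for the SK overlap is classical at high temperature [T1]. Kusuoka and Nakajima [KN] extended it to the strict de Almeida–Thouless region. At the critical point we use the estimates of Du and Huang [DH].

**Sources of the methods.** The example uses a truncated, parameter-one form of Ruelle's point process [R] and of its invariance under reweighting [BS]. Its singularity proof adapts the converse argument for channel resolvability [HV]. The positive half of Theorem 2.3 is a truncated second moment argument, as for the random energy model. Lemma 4.2 is a finite-$N$ relative of the Ghirlanda–Guerra identities [GG] and of Panchenko's invariance property [P]. Discarding a small set by duality, as in Section 3, is in the spirit of Shamov's use of Maurey–Nikishin factorization [S].

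### 1.4 Organization and notation

**Organization.** Section 2 states the logarithmic threshold and constructs the example. Section 3 proves the general lower bound. Sections 4 and 5 treat mixed $p$-spin models and the critical SK model. The appendices contain the remaining proofs.

**Notation.** We write $\mathbf E$ for the disorder average and $\langle\cdot\rangle$ for the Gibbs average. Superscripts index replicas, $R_{ab}=x^a\cdot x^b/N$, and $\langle\cdot\rangle_2$ averages over the second replica only. The integral of $f$ against $\mu$ is $\mu[f]$. Constants $K$ do not depend on $N$ or $k$ and may change from line to line. "With high probability" means with probability tending to one.

The field $h\in\mathbb R$ is fixed. For a vector $\ell$ of any length, define
$$P_\ell(x)=\prod_j\frac{e^{x_j(h+\ell_j)}}{2\cosh(h+\ell_j)}.$$
Since $(\log\cosh)''\le1$, Pinsker's inequality gives
$$\|P_\ell-P_{\ell'}\|_{\rm TV}\le\tfrac12\|\ell-\ell'\|.\tag{1.2}$$
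For nonzero finite measures with total masses $|\mu|$ and $|\mu'|$, the triangle inequality gives
$$\big\|\mu/|\mu|-\mu'/|\mu'|\big\|_{\rm TV}\le\|\mu-\mu'\|_1/|\mu|.\tag{1.3}$$
We also use Campbell's formulas. For a Poisson process of intensity $\lambda$, the sum of $f$ over its points has mean $\lambda[f]$ and variance $\lambda[f^2]$.

## 2 Local independence: the logarithmic threshold

Write a configuration as $(x,y)\in\Sigma_k\times\Sigma_{N-k}$. We absorb the factors $\varrho$ and $M^{-1/2}$ of [WT] into the vector $w$.

**Definition 2.1.** A Hamiltonian is *decomposable* at block size $k$ if
$$-H_{N,0}(x,y)=-H^-(y)+\sum_{j\le k}x_j\big(A_j\cdot w(y)+h\big),$$
where $w(y)\in\mathbb R^M$, and $A_1,\dots,A_k$ are independent standard Gaussian vectors, independent of $H^-$ and $w(\cdot)$.

Let $\langle\cdot\rangle^-$ be the Gibbs average for $H^-$, and put $Aw=(A_j\cdot w)_{j\le k}$. The $k$-marginal is
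$$G_{N,0}^{(k)}\ \propto\ \Big\langle\prod_{j\le k}\cosh(h+A_j\cdot w)\;P_{Aw}\Big\rangle^-.\tag{2.1}$$
We call the law of $w$ under $\langle\cdot\rangle^-$ the *cavity law*. Any random law that is independent of $A$ and has at most $2^{N-k}$ support points is a cavity law. To see this, map $\Sigma_{N-k}$ onto the support and divide each mass equally among its preimages.

**Definition 2.2.** Fix $0\le\Upsilon<\Xi\le D^2$. An exchangeable sequence $G_N$ is *admissible* at block size $k$ if, on the same probability spaces, there are decomposable Hamiltonians with $N/K\le M\le KN$ and $\max_m|w_m|\le D/\sqrt M$, such that
$$\mathbf E\big\langle(\|w\|^2-\Xi)^2\big\rangle^-\le\frac KM,\qquad \mathbf E\big\langle(w^1\cdot w^2-\Upsilon)^2\big\rangle^-\le\frac KM,\tag{2.2}$$
$$\mathbf E\|G_N^{(k)}-G_{N,0}^{(k)}\|_{\rm TV}\to0.\tag{2.3}$$

These are the hypotheses of [WT, Theorem 2.1], with the decomposition error measured in total variation. Their remaining hypothesis is automatic for $\pm1$ spins. As in their applications, $H_{N,0}$ may depend on $k$.

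With $z$ a standard Gaussian variable, set
$$\Delta=\Xi-\Upsilon,\qquad \chi=\mathbf E\log\frac{\cosh(h+\sqrt\Upsilon z)}{\cosh h},$$
$$\Gamma_1=\frac\Delta2,\qquad \Gamma_2=\frac{D^2-\Delta}2-\chi,\qquad\Gamma=\max(\Gamma_1,\Gamma_2).$$

**Theorem 2.3.** *Fix $h\in\mathbb R$ and $0\le\Upsilon<\Xi\le D^2$.*

1. *If $\limsup k/\log N<1/\Gamma$, then every sequence admissible at block size $k$ satisfies*
$$\mathbf E\|G_N^{(k)}-P_{A\langle w\rangle^-}\|_{\rm TV}\to0.$$
2. *If $c>1/\Gamma$ and $k=\lfloor c\log N\rfloor$, then there is a sequence admissible at block size $k$ for which $d_k(G_N)\to1$ in probability.*

*Remark.* The measure $P_{A\langle w\rangle^-}$ is the product $\bigotimes_j\mathbb G_j$ of [WT]. Since $\chi\ge0$, we have $\Gamma=\Delta/2$ whenever $D^2\le2\Delta$. For the SK parameters $D^2=\Xi=\beta^2$ and $\Upsilon=\beta^2q$ with $q\le1/2$, the abstract hypotheses therefore stop at $2\log N/(\beta^2(1-q))$ sites.

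Part 1 is proved in Appendix A. The rest of this section proves part 2.

### 2.1 An exchangeable mixture of product measures

For now let $c>0$ be arbitrary and $k=\lfloor c\log N\rfloor$. For $\eta\in\mathbb R$, let $\pi_\eta$ be the probability measure with density
$$\psi_\eta(\ell)=e^{-\Delta/2}\,\frac{\cosh(h+\ell)}{\cosh(h+\eta)}$$
with respect to $\mathcal N(\eta,\Delta)$. For $x=\pm1$ we have $P_\ell(x)\psi_\eta(\ell)=P_\eta(x)e^{x(\ell-\eta)-\Delta/2}$. Hence
$$P_\ell(x)\,\pi_\eta(d\ell)=P_\eta(x)\,\mathcal N(\eta+\Delta x,\Delta)(d\ell).\tag{2.4}$$
Draw $\eta\sim\mathcal N(0,\Upsilon)$, then draw $(\ell,x)$ from (2.4), and define
$$I=\mathbf E\log\psi_\eta(\ell),\qquad J=\mathbf E\log\frac{P_\ell(x)}{P_\eta(x)}.$$
Both are averages of relative entropies, with $I\ge0$ and $J>0$. Moreover,
$$I+J=\mathbf E[x(\ell-\eta)]-\Delta/2=\Delta/2.\tag{2.5}$$

Fix $b\in(0,cJ)$ and put
$$T=(\log N)^{3/4},\qquad U=[-b\log N,\,-b\log N+T].$$
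Let $\eta_1,\dots,\eta_N$ be independent with law $\mathcal N(0,\Upsilon)$. Given these, let $(u_\alpha,\ell_\alpha)$ be a Poisson process on $U\times\mathbb R^N$ with intensity $e^{-u}du\otimes\bigotimes_i\pi_{\eta_i}$. Define
$$G_N=\frac{\sum_\alpha e^{u_\alpha}P_{\ell_\alpha}}{\sum_\alpha e^{u_\alpha}},\tag{2.6}$$
taking the uniform measure if there are no points. This measure is exchangeable. It has full support, so it is the Gibbs measure of a real-valued Hamiltonian.

The expected number of points is at most $N^b$, and
$$\mathbf E\sum_\alpha e^{u_\alpha}=T,\qquad \operatorname{Var}\sum_\alpha e^{u_\alpha}\le N^{-b}e^T\to0.\tag{2.7}$$

**Proposition 2.4.** *The measure (2.6) satisfies $d_k(G_N)\to1$ in probability.*

*Proof.* Restrict all vectors to their first $k$ coordinates. Choose $J'\in(b/c,J)$ and let
$$B=\{x\in\Sigma_k:\ P_{\ell_\alpha}(x)\ge e^{kJ'}P_\eta(x)\text{ for some }\alpha\}.$$
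Each $\alpha$ contributes at most $e^{-kJ'}$ to $P_\eta(B)$. So for some $\gamma>0$, we have $P_\eta(B)\le e^{-\gamma k}$ with high probability. On the other hand, Campbell's formula and the law of large numbers give $\mathbf E\sum_\alpha e^{u_\alpha}P_{\ell_\alpha}(B^c)=o(T)$. By (2.7), $G_N^{(k)}(B)\to1$ in probability.

Put $m_j=\tanh(h+\eta_j)$ and $C_{ij}=G_N[(x_i-m_i)(x_j-m_j)]$. For $i\ne j$, the numerator of $C_{ij}$ is
$$\sum_\alpha e^{u_\alpha}\big(\tanh(h+\ell_{\alpha i})-m_i\big)\big(\tanh(h+\ell_{\alpha j})-m_j\big).$$
Given $\eta$, it has mean zero by (2.4), and variance at most $16N^{-b}e^T$. Since $|C_{ij}|\le4$, it follows that $k^{-2}\sum_{i,j\le k}|C_{ij}|\to0$ in probability.

Fix $\delta>0$, and let $Q$ be any product measure, with means $m'_j$. The estimates below are uniform in $Q$.

Suppose first that $\sum_j|m_j'-m_j|\ge\delta k$. Consider the statistic
$$\frac1k\sum_j\operatorname{sgn}(m_j'-m_j)(x_j-m_j).$$
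Under $Q$ it has mean at least $\delta$ and variance at most $1/k$. Under $G_N^{(k)}$ its second moment is at most $k^{-2}\sum|C_{ij}|$. The two measures are therefore at distance $1-o_P(1)$.

Suppose instead that $\sum_j|m_j'-m_j|<\delta k$. Bound each one-site relative entropy by the $\chi^2$-divergence and apply Cauchy–Schwarz. With high probability,
$$\mathrm{KL}(Q\|P_\eta)\le\sum_j(m_j'-m_j)^2\cosh^2(h+\eta_j)\le\Big(8\delta k\sum_j\cosh^4(h+\eta_j)\Big)^{1/2}\le K\sqrt\delta\,k.$$
The entropy inequality $Q(B)\log(1/P_\eta(B))\le\mathrm{KL}(Q\|P_\eta)+\log2$ then gives $Q(B)\le K\sqrt\delta+o(1)$.

In both cases the distance is at least $1-K\sqrt\delta-o_P(1)$. Let $\delta\downarrow0$. ∎

### 2.2 Decomposing the mixture

Take $M=\lfloor N/2\rfloor$ and $M_0=\lceil M\Upsilon/\Xi\rceil$. Let $\rho$ be the law of the following vector $w\in\mathbb R^M$. Its first $M_0$ coordinates equal $\sqrt{\Upsilon/M_0}$, and the others are independent and uniform on $\{\pm\sqrt{\Xi/M}\}$. Its mean $v$ has $\|v\|^2=\Upsilon$, and
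$$\max_m|w_m|\le\sqrt{\Xi/M},\qquad\|w\|^2=\Xi+O(1/M),\qquad\rho^{\otimes2}[(w^1\cdot w^2-\Upsilon)^2]\le\Xi^2/M.\tag{2.8}$$
Realize the first $k$ fields as $\eta_j=A_j\cdot v$, and take the others independent of $A$. Define
$$Z_A=\rho\Big[\prod_{j\le k}\cosh(h+A_j\cdot w)\Big],\qquad \Psi_A(w)=\frac1{Z_A}\prod_{j\le k}\cosh(h+A_j\cdot w).$$
The next lemma is a central limit estimate, proved in Appendix A.

**Lemma 2.5.** *We have*
$$Z_A=(1+o_P(1))\,e^{k\Delta/2}\prod_{j\le k}\cosh(h+\eta_j).$$
*Given $(A,\eta)$, there is a coupling $\Pi$ of $w\sim\Psi_A\rho$ and $\ell\sim\bigotimes_{i\le N}\pi_{\eta_i}$ such that $\sum_{j\le k}|A_j\cdot w-\ell_j|\to0$ in probability under $\mathbf E\Pi$.*

**Proposition 2.6.** *The measure (2.6) can be realized together with a cavity law $\rho^-$, independent of $A$ and supported in the support of $\rho$, so that:*

1. *the approximation (2.3) holds;*
2. *$\rho^-[\prod_j\cosh(h+A_j\cdot w)]=(1+o_P(1))Z_A$;*
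3. *if $b+cI>1$, then (2.2) holds.*

*Proof.* Given $(A,\eta)$, take a Poisson process $(u_\alpha,w_\alpha,\ell_\alpha)$ with intensity $e^{-u}du\otimes\Pi$, where $u$ ranges over $\mathbb R$. Its points with $u_\alpha\in U$ define $G_N$ through (2.6).

Put $u_\alpha'=u_\alpha-\log\Psi_A(w_\alpha)$. By the mapping theorem, $(u'_\alpha,w_\alpha)$ is conditionally a Poisson process with intensity
$$e^{-u'}\Psi_A(w)^{-1}\,du'\ \Psi_A(w)\rho(dw)=e^{-u'}du'\,\rho(dw).$$
This intensity does not involve $(A,\eta)$, so the process is independent of $A$. Let $\rho^-$ be the normalization of
$$\sum_{u_\alpha'\in U-kI}e^{u'_\alpha}\delta_{w_\alpha},\tag{2.9}$$
or $\rho$ if the sum is empty. The total mass of (2.9) has mean $T$ and variance at most
$$\sigma_N:=N^{-b}e^{T-kI}\to0.$$

By (2.1) and (2.6), with high probability the two $k$-marginals are the normalizations of
$$\mu=\sum_{u_\alpha\in U}e^{u_\alpha}P_{(\ell_{\alpha j})_{j\le k}},\qquad \mu'=\sum_{u'_\alpha\in U-kI}e^{u_\alpha}P_{Aw_\alpha}.$$
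For fixed $w$, the two ranges of $u$ are intervals of length $T$, displaced by $\log\Psi_A(w)-kI$. The weight $e^u$ cancels the density $e^{-u}$, so Campbell's formula gives
$$\frac{\mathbf E\|\mu-\mu'\|_1}T\le2\,\mathbf E\Pi\Big[1\wedge\frac{|\log\Psi_A(w)-kI|}T\Big]+2\,\mathbf E\Pi\big[\|P_{Aw}-P_{(\ell_j)_{j\le k}}\|_{\rm TV}\big].$$
The second term tends to zero by Lemma 2.5 and (1.2). For the first, the same lemma gives
$$\log\Psi_A(w)=\sum_{j\le k}\log\psi_{\eta_j}(\ell_j)+o_P(1)=kI+O_P(\sqrt k),$$
and $\sqrt k=o(T)$. Assertion 1 now follows from (1.3) and (2.7).

We also obtain $|\mu'|/T\to1$ in probability. The left side of assertion 2 equals $Z_A|\mu'|$ divided by the total mass of (2.9), which proves that assertion.

If $b+cI>1$, then $\sigma_N\le K/N$. The mass of (2.9) is then at least $1$ except with probability $K/N$. The sum of its squared weights has mean at most $\sigma_N$. Hence the normalized weights $V_\alpha$ satisfy $\mathbf E\sum V_\alpha^2\le K/N$. Given the weights, the $w_\alpha$ are independent with law $\rho$. By (2.8),
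$$\mathbf E\big\langle(w^1\cdot w^2-\Upsilon)^2\big\rangle^-\le\Xi^2/M+\Xi^2\,\mathbf E\sum_\alpha V_\alpha^2\le K/M.$$
The thin-shell bound is immediate from (2.8). ∎

### 2.3 Proof of Theorem 2.3, part 2

Suppose that $c\Gamma_1>1$. By (2.5) we can choose $b\in(0,cJ)$ with $b+cI>1$. Propositions 2.4 and 2.6 give the result.

Otherwise $c\Gamma_2>1$. Carry out the construction with $(D^2,0)$ in place of $(\Xi,\Upsilon)$, and any allowed $b$. This gives a measure $G_N$ with $d_k(G_N)\to1$, and a cavity law $\rho^-$ satisfying (2.3). Replace that cavity law by
$$(1-N^{-1})\rho+N^{-1}\rho^-,$$
where $\rho$ is built from the original $(\Xi,\Upsilon)$. The new law has at most $2^{M+1}$ support points. By (2.8), it satisfies (2.2) and the coordinate bound.

It remains to check (2.3) for the new law. By Lemma 2.5 and Proposition 2.6(2), its two components contribute to (2.1) the total masses
$$e^{k(\Delta/2+\chi)+o_P(k)}\cosh^kh\qquad\text{and}\qquad(1+o_P(1))N^{-1}e^{kD^2/2}\cosh^kh.$$
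The ratio of the second to the first is $N^{-1}e^{k\Gamma_2+o_P(k)}$, which tends to infinity in probability. Adding the component $\rho$ therefore changes the $k$-marginal by $o_P(1)$. ∎

## 3 Local independence forces overlap concentration at scale $1/k$

The converse in [WT] concerns two sites and assumes that the factors of the approximating product are independent under the disorder. We assume nothing about that product. Accordingly, we consider only the centered combination
$$\Omega=R_{13}-R_{14}-R_{23}+R_{24}=\frac1N(x^1-x^2)\cdot(x^3-x^4).$$

**Theorem 3.1.** *There is a universal constant $K$ such that, for every exchangeable $G_N$ on $\Sigma_N$ and every $2\le k\le N$,*
$$\mathbf E\langle1\wedge k|\Omega|\rangle\le K\Big(\sqrt{\mathbf E\,d_k(G_N)}+\frac k{\sqrt N}\Big).$$

*Proof.* Fix the disorder, and let $\nu$ be the law of $\tau=(x^1-x^2)/2$. Let $\bar d$ be the distance in (1.1) averaged over all sets of $k$ sites. Put $\delta=2\bar d+k^2/N$, so that $\mathbf E\delta=2\mathbf E d_k+k^2/N$.

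Choose independent uniform sites $i_1,\dots,i_k$, and set $X_a=\tau_{i_a}$. The difference of two samples from a product measure has independent centered coordinates. So the law of $(i,X)$ is within total variation $\delta$ of a law $\mathbb P_0$ with the same law of $i$, under which the $X_a\in[-1,1]$ are conditionally independent and centered. The term $k^2/N$ accounts for repeated sites.

*Step 1: quadratic tests.* We claim that every positive semidefinite matrix $B$ with $\|B\|_{\rm HS}=N$ satisfies
$$\nu\big[1\wedge k\,\tau^\top B\tau/N^2\big]\le\theta:=K\sqrt\delta.\tag{3.1}$$
We may assume $\delta\le1$. Let
$$S=\frac1k\sum_{a\ne a'}B_{i_ai_{a'}}X_aX_{a'}.$$
Under $\mathbb P_0$ it has mean zero and second moment at most $2$. Under the true law, given $\tau$, it has mean $m=(k-1)\tau^\top B\tau/N^2\ge0$. Counting pairs of terms that share two indices or one index gives
$$\operatorname{Var}(S\mid\tau)\le2+4(k-1)\|B\tau\|^2/N^3\le2+4m,$$
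where we used $B^2\preceq NB$.

For $t\ge400$, let $S_t$ be $S$ clipped to $[-t,t]$. We use the inequality $(y-s)_+\le y^2/(4s)$ for $s>0$. It gives $\mathbb E_0S_t\le1/t$. When $m\le t/2$, it also gives
$$\mathbb E[S_t\mid\tau]\ge m-\frac{2+4m}{2t}\ge\frac m2-\frac1t.$$
When $m>t/2$, Chebyshev's inequality gives $\mathbb P(S<t/4\mid\tau)\le64/t$, so $\mathbb E[S_t\mid\tau]\ge t/4-80\ge1$. Comparing the two laws yields
$$\tfrac12\nu[1\wedge m]\le2/t+2t\delta.$$
The choice $t=400/\sqrt\delta$ proves (3.1).

*Step 2: choosing the test.* For $f:\operatorname{supp}\nu\to[0,1]$, put $C_f=\nu[f\tau\tau^\top]$ and $s=k\|C_f\|_{\rm HS}/N$. Then
$$s^2=\nu^{\otimes2}\big[f(\tau)f(\tau')(k\,\tau\cdot\tau'/N)^2\big].$$
Choose $f$ to minimize $s^2-2\theta\nu[f]$, and let $\Phi(\tau)=k^2\tau^\top C_f\tau/N^2$. The first-order conditions are
$$\Phi\le\theta\ \text{ on }\{f>0\},\qquad\Phi\ge\theta\ \text{ on }\{f<1\}.$$

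We show that $s\le\theta$ and $\nu(f<1)\le\theta$. If $s=0$, then $\Phi=0$ and $f\equiv1$. Otherwise, (3.1) with $B=kC_f/s$ gives $\nu[1\wedge(\Phi/s)]\le\theta$. If we had $s>\theta$, then $\Phi/s<1$ on $\{f>0\}$, and so $s=\nu[f\Phi/s]\le\theta$, a contradiction. Thus $s\le\theta$. It follows that $\Phi/s\ge1$ on $\{f<1\}$, so this set has mass at most $\theta$.

By Cauchy–Schwarz,
$$\nu^{\otimes2}\big[1\wedge k|\tau\cdot\tau'|/N\big]\le2\nu(f<1)+s\le3\theta.$$
Since $\Omega=4\tau\cdot\tau'/N$, averaging over the disorder and applying Jensen's inequality finishes the proof. ∎

## 4 Mixed even $p$-spin models

Fix $h\ne0$ and a finite set $\mathcal P$ of positive even integers. Consider
$$-H_N(x)=\sum_{p\in\mathcal P}\frac{\beta_{p,N}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}+h\sum_{i\le N}x_i,\tag{4.1}$$
with independent standard Gaussian couplings. We assume that $0\le\beta_{p,N}\to\beta_p<\infty$, where the limits are not all zero. The coefficients may depend on $N$, which allows critical windows. Put $\xi_N(t)=\sum_p\beta_{p,N}^2t^p$. The SK model corresponds to $\xi_N(t)=\beta^2t^2/2$.

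### 4.1 Decomposing the Hamiltonian

Let $H^-$ consist of the terms of $H_N$ with no index in $\{1,\dots,k\}$, and put $R^-_{12}=y^1\cdot y^2/N$. Its Gaussian part has covariance $N\xi_N(R_{12}^-)$.

**Lemma 4.1.** *If $k=o(\sqrt N)$, then (2.3) holds for a decomposable Hamiltonian with this $H^-$ and with $w(y^1)\cdot w(y^2)=\xi_N'(R_{12}^-)$.*

*Proof.* The Gaussian terms with exactly one index position in $\{1,\dots,k\}$ have the form $\sum_jx_jY_j(y)$. The $Y_j$ are independent centered Gaussian processes with covariance $\xi_N'(R^-_{12})$, so we can write $Y_j=A_j\cdot w$.

The remaining terms form an independent centered Gaussian process $X'$ with variance
$$N\big[\xi_N(1)-\xi_N(1-k/N)-(k/N)\,\xi_N'(1-k/N)\big]\le Kk^2/N.$$
Define $H_{N,0}$ by dropping $X'$. By (1.3),
$$\mathbf E\|G_N-G_{N,0}\|_{\rm TV}\le\mathbf E\,G_{N,0}\big[|e^{X'}-1|\big]\le Kk/\sqrt N.\qquad∎$$

### 4.2 From first moments to exponential moments

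The example of Section 2 has many small clusters, each containing a replica with low probability. The next lemma rules this out for Gaussian Hamiltonians. A small shift of the disorder would enlarge the cluster of a sampled configuration while barely changing the joint law.

**Lemma 4.2.** *Let $X$ be a centered Gaussian process on a finite set, with covariance $NC(y,y')$ and $C(y,y)\le\kappa$ for some $\kappa>0$. Let $\langle\cdot\rangle$ be the Gibbs average with weights $e^{X(y)}$ times arbitrary deterministic positive weights. For $\bar C\in\mathbb R$, put*
$$\varepsilon=\mathbf E\langle|C(y^1,y^2)-\bar C|\rangle,\qquad\Lambda(u)=\log\big\langle e^{u(C(y^1,y^2)-\bar C)}\big\rangle_2.$$
*Then, for every $u\in\mathbb R$,*
$$\mathbf E\langle1\wedge|\Lambda(u)|\rangle\le|u|\big(3\varepsilon+\sqrt{\kappa/N}\big).$$

*Proof.* Write $X(y)=g\cdot\phi(y)$ with $g$ a standard Gaussian vector. Let $p(g,y)$ be the joint density of $(g,y^1)$, and write $\mathbb E$ for the joint expectation. The flow
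$$\mathcal S_u(g,y)=(g+u\phi(y)/N,\ y)$$
preserves the product of Lebesgue and counting measure. It replaces $X(\cdot)$ by $X(\cdot)+uC(y,\cdot)$. Therefore
$$\Lambda'(u)=\Lambda'(0)\circ\mathcal S_u.\tag{4.2}$$

Let $\partial$ denote differentiation along the flow, and put $s=\sqrt{\kappa/N}$. Direct computation gives
$$\partial\log p=-Y-\Lambda'(0),\qquad\text{where }Y=X(y)/N-C(y,y)+\bar C.$$
Also $0\le\partial Y\le s^2$ and $\mathbb E|\Lambda'(0)|\le\varepsilon$.

The function $f(t)=t/\sqrt{t^2+s^2}$ satisfies $|f|\le1$, $0\le f'\le1/s$ and $tf(t)\ge|t|-s$. Integration by parts gives
$$\mathbb E[(Y+\Lambda'(0))f(Y)]=\mathbb E[f'(Y)\,\partial Y]\le s.$$
Hence $\mathbb E|Y|\le2s+\varepsilon$, and $\|\partial p\|_1\le2(s+\varepsilon)$.

Integrating along the flow shows that $\mathcal S_u$ moves the joint law by at most $|u|(s+\varepsilon)$ in total variation. By (4.2),
$$\mathbb E[1\wedge|u\Lambda'(u)|]\le|u|(s+2\varepsilon).$$
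Finally, $\Lambda$ is convex and $\Lambda(0)=0$, so $|\Lambda(u)|\le|u\Lambda'(0)|+|u\Lambda'(u)|$. ∎

Our hypothesis will be that, for some deterministic $q_N\in[-1,1]$,
$$k=o(\sqrt N)\qquad\text{and}\qquad k\,\mathbf E\langle|R_{12}^--q_N|\rangle^-\to0.\tag{4.3}$$

**Proposition 4.3.** *Assume (4.3), and put $\Upsilon_N=\xi_N'(q_N)$. Then $\liminf\Upsilon_N>0$. For every $\lambda>0$,*
$$\big\langle\exp(\lambda k|w^1\cdot w^2-\Upsilon_N|)\big\rangle_2^-\to1\quad\text{in probability under }\mathbf E\langle\cdot\rangle^-.\tag{4.4}$$

*Proof.* Apply Lemma 4.2 with $C=\xi_N(R_{12}^-)$, $\bar C=\xi_N(q_N)$ and $u=\pm2\lambda k$. Use Cauchy–Schwarz and the inequality $(e^{|t|}-1)^2\le2(\cosh2t-1)$. For every $\lambda>0$, this gives
$$\big\langle\exp(\lambda k|\xi_N(R_{12}^-)-\xi_N(q_N)|)\big\rangle^-_2\to1\quad\text{in probability}.\tag{4.5}$$

To exclude negative overlaps we use Talagrand's positivity theorem ([T2, Section 14.10]; see [C, Theorem 7(i)]). It states that, for a fixed nonzero even mixture and $h\ne0$, there are $r,K>0$ such that the $n$-spin model satisfies
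$$\mathbf E\langle\mathbf 1\{R_{12}\le2r\}\rangle\le Ke^{-n/K}\quad\text{for all }n.$$

Our truncated system is the model with $n=N-k$ spins and coefficients $\beta_{p,N}(n/N)^{(p-1)/2}\to\beta_p$. By a Gaussian union bound, each pure $p$-spin term is $O(N)$ uniformly over configurations, with high probability. Replacing the coefficients by their limits therefore changes the Hamiltonian by $o(N)$ uniformly. So with high probability,
$$\langle\mathbf 1\{R^-_{12}\le r\}\rangle^-\le e^{-N/K}.\tag{4.6}$$
Together with (4.3), this gives $\liminf q_N\ge r$, and hence $\liminf\Upsilon_N>0$.

For $t\in[r,1]$ and large $N$, we have $|\xi_N'(t)-\xi_N'(q_N)|\le K|\xi_N(t)-\xi_N(q_N)|$. Thus (4.5) controls the contribution of $\{R_{12}^->r\}$ to (4.4). On the complement the integrand is at most $e^{K\lambda k}$, and (4.6) makes that contribution negligible. ∎

### 4.3 Local independence for mixed even $p$-spin models

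**Theorem 4.4.** *For the model (4.1) with $h\ne0$, condition (4.3) implies*
$$\mathbf E\|G_N^{(k)}-P_{A\langle w\rangle^-}\|_{\rm TV}\to0.$$

The proof is in Appendix B.

*Remark.* Suppose that the truncated systems have overlap variance $O(N^{-2a})$, with $0<a\le1/2$. Then $k=o(N^a)$ spins decouple. By Theorem 2.3, no such statement follows from decomposability alone, even when $a=1/2$.

## 5 The critical Sherrington–Kirkpatrick model

Let $-H_N(x)=N^{-1/2}\sum_{i<j}g_{ij}x_ix_j$. Theorem 4.4 does not apply, because the field is zero. We use the following estimates in its place.

**Theorem 5.1** (Du and Huang [DH, Theorem 1.5]). *There is $c_0>0$ such that, for large $N$,*
$$\mathbf E\big\langle\exp(c_0N^{1/3}|R_{12}|)\big\rangle\le2,\qquad\mathbf E\langle R_{12}^2\rangle\ge c_0N^{-2/3}.$$

**Corollary 5.2.** *In the critical zero-field SK model, $\mathbf E\,d_k(G_N)\to0$ if and only if $k=o(N^{1/3})$.*

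*Proof.* Two configurations with overlap $R$ agree on a uniformly chosen set of $k$ sites with probability at most $((1+R)/2)^k$. If $k=o(N^{1/3})$, exchangeability and Jensen's inequality therefore give
$$1+\mathbf E\,\chi^2(G_N^{(k)}\,\|\,\mathrm{Unif})=2^k\,\mathbf E\langle\mathbf 1\{x^1_j=x^2_j\text{ for all }j\le k\}\rangle\le\mathbf E\langle e^{k|R_{12}|}\rangle\le2^{k/(c_0N^{1/3})}\to1.$$

Conversely, suppose that $\mathbf E d_k\to0$ along a subsequence on which $k\ge\epsilon N^{1/3}$. Since $d_k$ is nondecreasing in $k$, we may take $k=\lceil\epsilon N^{1/3}\rceil$. Theorem 3.1 gives $N^{1/3}\Omega\to0$ in probability. The exponential moment bound upgrades this to convergence in $L^2$.

However, spin-flip symmetry gives $\langle x\rangle=0$, so $\langle\Omega^2\rangle=4\langle R_{12}^2\rangle$. This contradicts the lower bound in Theorem 5.1. ∎

## A Supplementary proofs for Section 2

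### A.1 The likelihood ratio

In the appendices, $\langle\cdot\rangle$ denotes the cavity average and $\bar w=\langle w\rangle$.

Fix the cavity disorder, a vector $v$ determined by it, and a number $\Delta$. Put $e=v/\|v\|$, with $e=0$ if $v=0$. Define
$$z_j=A_j\cdot e,\qquad a=e\cdot w-\|v\|,\qquad w_\perp=w-(e\cdot w)e.$$
Then $w-v=ae+w_\perp$, and
$$w^1_\perp\cdot w^2_\perp=w^1\cdot w^2-(\|v\|+a_1)(\|v\|+a_2),\tag{A.1}$$
where $a_i$ is the value of $a$ at $w^i$.

The measure $Q=P_{Av}$ depends on $A$ only through $z$. We have $G_{N,0}^{(k)}\propto LQ$, where $L(x)=\langle e^F\mathcal E\rangle$ with
$$F=a\sum_jx_jz_j+\frac k2(\|w_\perp\|^2-\Delta),\qquad\mathcal E=\exp\Big(\sum_jx_jA_j\cdot w_\perp-\frac k2\|w_\perp\|^2\Big).$$
By (1.3),
$$\|G_{N,0}^{(k)}-Q\|_{\rm TV}\le Q[|L-1|].\tag{A.2}$$
Let $\mathbb E_\perp$ average over $A$ conditionally on $z$. For each $x\in\Sigma_k$,
$$\mathbb E_\perp\mathcal E=1,\qquad\mathbb E_\perp[\mathcal E(w^1)\mathcal E(w^2)]=\exp(k\,w_\perp^1\cdot w_\perp^2).\tag{A.3}$$
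By (1.2), we may replace $Q$ by $P_{A\bar w}$ whenever $k\|v-\bar w\|^2\to0$.

### A.2 Proof of Theorem 2.3, part 1

Choose $\epsilon\in(0,1/5)$ such that $k\Gamma\le(1-5\epsilon)\log N$ for large $N$. With high probability, both Gibbs averages in (2.2) are at most $N^{-1+\epsilon}$. Fix such a cavity disorder. By Jensen's inequality, the same bound holds for $\langle(w\cdot\bar w-\Upsilon)^2\rangle$ and for $(\|\bar w\|^2-\Upsilon)^2$.

Use Section A.1 with $\Delta=\Xi-\Upsilon$. Take $v=\bar w$ if $\Upsilon>0$, and $v=0$ if $\Upsilon=0$. In both cases $k\|v-\bar w\|^2\to0$. The set
$$\mathcal T=\big\{w:\ \big|\|w\|^2-\Xi\big|\le N^{-\epsilon},\ |w\cdot\bar w-\Upsilon|\le N^{-\epsilon}\big\}$$
has complement of mass at most $2N^{-1+3\epsilon}$. On $\mathcal T$ we have $a=O(N^{-\epsilon})$ and $\|w_\perp\|^2=\Delta+O(N^{-\epsilon})$. Write $L=L_1+L_2$ for the contributions of $\mathcal T$ and $\mathcal T^c$.

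*The exceptional states.* Summing over $x$ gives
$$Q[L_2]=e^{-k\Delta/2}\,\frac{\langle\mathbf 1_{\mathcal T^c}\prod_j\cosh(h+A_j\cdot w)\rangle}{\prod_j\cosh(h+A_j\cdot v)}.$$
Since $\|w\|\le D$, the numerator has mean at most $2N^{-1+3\epsilon}e^{kD^2/2}\cosh^kh$. By Chebyshev's inequality, the logarithm of the denominator is $k(\chi+\log\cosh h)+o_P(\log N)$. So with high probability,
$$Q[L_2]\le N^{-1+4\epsilon}e^{k\Gamma_2}\le N^{-\epsilon}.$$

*The typical states.* With high probability $\sum_j|z_j|\le\log^2N$. Then $F=o(1)$, uniformly in $x$ and $w\in\mathcal T$. Put
$$\mathcal E'=\mathcal E\,\mathbf 1\{\mathcal E\le N^\epsilon e^{k\Delta/2}\}.$$
Under the law tilted by $\mathcal E$, the variable $\log\mathcal E$ is Gaussian with mean $k\Delta/2+o(1)$ and variance $O(\log N)$. Hence $\mathbb E_\perp(\mathcal E-\mathcal E')\to0$ uniformly on $\mathcal T$.

Consider pairs in $\mathcal T^2$. If $|w^1\cdot w^2-\Upsilon|\le N^{-\epsilon}$, then (A.1) and (A.3) give $\mathbb E_\perp[\mathcal E'(w^1)\mathcal E'(w^2)]\le1+o(1)$. The other pairs have mass at most $N^{-1+3\epsilon}$. For them, the truncation bounds this expectation by $N^\epsilon e^{k\Delta/2}$. Therefore
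$$\mathbb E_\perp\big[\langle\mathbf 1_{\mathcal T}\mathcal E'\rangle^2\big]\le1+o(1)+N^{-1+4\epsilon}e^{k\Gamma_1}=1+o(1).$$
The first moment tends to $1$, so $\max_x\mathbb E_\perp|L_1(x)-1|\to0$. The result follows from (A.2) and (2.3). ∎

### A.3 Proof of Lemma 2.5

Write $r_N$ for any term of size $O(N^{-1/2}\log^KN)$, uniformly in $x\in\Sigma_k$. For $m>M_0$, put $\zeta_m=\sqrt{\Xi/M}\,(A_{jm})_{j\le k}$. Restrict $\eta$ to its first $k$ coordinates. Under $\rho$,
$$Aw=\eta+\sum_{m>M_0}s_m\zeta_m,$$
where the $s_m$ are independent uniform signs. A Gaussian union bound and a second moment computation show that, with high probability,
$$\max_m\|\zeta_m\|=r_N,\qquad\Big\|\sum_m\zeta_m\zeta_m^\top-\Delta\,\mathrm{Id}\Big\|_{\rm HS}=r_N.$$
We work on this event and use the independent coupling outside it.

Expand $\prod_j\cosh(h+A_j\cdot w)=2^{-k}\sum_xe^{x\cdot(h\mathbf 1+Aw)}$. Since $\log\cosh t=t^2/2+O(t^4)$,
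$$\rho\big[e^{x\cdot(h\mathbf 1+Aw)}\big]=e^{x\cdot(h\mathbf 1+\eta)}\prod_m\cosh(x\cdot\zeta_m)=e^{x\cdot(h\mathbf 1+\eta)+k\Delta/2+r_N}.$$
This proves the formula for $Z_A$.

It also exhibits $\Psi_A\rho$ as a mixture with weights $(1+r_N)P_\eta(x)$. In component $x$, the signs are independent with means $\tanh(x\cdot\zeta_m)$. There $Aw$ has mean $\eta+\Delta x+r_N$ and covariance $\Delta\,\mathrm{Id}+r_N$.

Let $f$ be a $1$-Lipschitz function on $\mathbb R^k$, and convolve it with $\mathcal N(0,t^2\mathrm{Id})$. This changes $f$ by at most $t\sqrt k$ and bounds its third directional derivatives by $K/t^2$. Replace the signs one at a time by Gaussian variables with the same mean and variance. Taylor's formula bounds the total change in $\mathbb Ef(Aw)$ by
$$2t\sqrt k+Kt^{-2}\sum_m\|\zeta_m\|^3=2t\sqrt k+t^{-2}r_N.$$
Correcting the mean and covariance of the resulting Gaussian vector costs a further $r_N$. Taking $t=N^{-1/6}$, we find that the law of $Aw$ in component $x$ is within $1$-Wasserstein distance $O(N^{-1/6}\log^KN)$ of $\mathcal N(\eta+\Delta x,\Delta\,\mathrm{Id})$.

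By (2.4), $\bigotimes_{j\le k}\pi_{\eta_j}$ is the mixture of these Gaussian laws with weights $P_\eta(x)$. Couple the two mixture labels so that they agree with probability $1-o(1)$. Then couple the components optimally, which can be done measurably in $A$. Passing to the $\ell^1$ norm costs only a factor $\sqrt k$. Draw the coordinates $\ell_i$ with $i>k$ independently. ∎

## B Supplementary proofs for Section 4

**Proof of Theorem 4.4.** By Lemma 4.1, it suffices to treat $G^{(k)}_{N,0}$. Proposition 4.3, condition (4.3) and a diagonal argument give sequences $\lambda_N\to\infty$ and $\delta_N\to0$ with the following property. With high probability, the set
$$\mathcal T=\big\{w^1:\ \langle e^{\lambda_Nk|w^1\cdot w^2-\Upsilon_N|}\rangle_2\le1+\delta_N\big\}$$
has mass at least $1-\delta_N$, and $k\langle|w^1\cdot w^2-\Upsilon_N|\rangle\le\delta_N$. Fix such a cavity disorder.

Use Section A.1 with
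$$v=\frac{\langle w\mathbf 1_{\mathcal T}\rangle}{\langle\mathbf 1_{\mathcal T}\rangle},\qquad\Delta=\xi_N'(1-k/N)-\|v\|^2.$$
Each of $\|v\|^2$, $v\cdot\bar w$ and $\|\bar w\|^2$ equals $\Upsilon_N+o(1/k)$. Hence $k\|v-\bar w\|^2\to0$, and $\|v\|$ is bounded away from zero.

Jensen's inequality, applied to the average over $w^1\in\mathcal T$, gives $\langle e^{\lambda_Nk|v\cdot w-\Upsilon_N|}\rangle\le1+\delta_N$. Since $a=(v\cdot w-\|v\|^2)/\|v\|$, it follows that
$$\langle e^{tk|a|}\rangle\to1\quad\text{for every fixed }t>0.\tag{B.1}$$

Fix $\theta>1$. The event $\sum_j|z_j|\le\theta k$ has probability at least $1-1/\theta$. We have $\|w\|^2=\xi'_N(1-k/N)$ for every $w$, so $\|w_\perp\|^2-\Delta=-2\|v\|a-a^2$. On this event, therefore, $|F|\le K\theta k|a|$. By (B.1), uniformly in $x$,
$$\mathbb E_\perp\big|L(x)-\langle\mathbf 1_{\mathcal T}\mathcal E\rangle\big|\le\langle e^{|F|}-1\rangle+\delta_N\to0.$$

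The variable $\langle\mathbf 1_{\mathcal T}\mathcal E\rangle$ has mean $1-o(1)$. By (A.1) and (A.3), its second moment is at most
$$\Big\langle\mathbf 1_{\mathcal T}(w^1)\exp\big(k|w^1\cdot w^2-\Upsilon_N|+Kk|a_1|+Kk|a_2|+o(1)\big)\Big\rangle.$$
Hölder's inequality with exponents $(3,3,3)$, the definition of $\mathcal T$ and (B.1) bound this by $1+o(1)$. Thus $\max_x\mathbb E_\perp|L(x)-1|\to0$ on the event considered. By (A.2),
$$\limsup_N\mathbf E\|G_{N,0}^{(k)}-P_{A\bar w}\|_{\rm TV}\le1/\theta.$$
Let $\theta\to\infty$. ∎
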